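\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}

\title{The Power of Appeals: Active Multi-Task RLHF\\ When Almost All Sources Are Adversarial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Active multi-task reinforcement learning from human feedback (RLHF) saves labels by concentrating on the source tasks that are relevant to a target task. Its guarantees have required every source to follow the assumed model. We remove this requirement. The target reward is a mixture, with $\ell_1$-weight $L$, of unknown honest sources that share a $k$-dimensional representation. All the rest of the $M$ sources may collude and adapt to the learner. We show that a learner who can choose and repeat comparisons finds an $\eps$-optimal policy in dimension $d$, under constant coverage, from $\tO(k/\eps^2)$ target labels and $\tO(L^2(d+kM)/\eps^2)$ source labels. The algorithm is a hierarchy of appeals: small committees of sources are audited by larger ones, and the target audits only the largest. We also determine the value of each level. Take $k=1$, allow $q/\eps^2$ target labels, and let each comparison be sent to the sources at most $h$ times. Then labeling $d$ comparisons with reward gaps of order $\eps$ takes $L^2\eps^{-2}\big(d+M(d/q)^{1/h}\big)$ source labels, up to logarithmic factors.
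\end{abstract}

\section{Introduction}

RLHF fits a reward to human comparisons and then optimizes a policy against it \citep{christiano}. Labels from the people whose preferences matter are often scarce, while labels from other pools of annotators are plentiful. \citet{chenwang} model this situation by one target task and $M$ source tasks. All rewards are linear in $d$ features and lie in a common $k$-dimensional subspace, and the target is a mixture of the sources with unknown weights $\nu$. Their algorithm estimates $\nu$ and then samples each source in proportion to its weight. Apart from a coverage coefficient and an instance-dependent burn-in, it uses $\tO(k/\eps^2)$ target labels and $\tO(\|\nu\|_1^2k(d+M)/\eps^2)$ source labels.

This guarantee requires all $M$ sources to follow the model, including those that turn out to be irrelevant. A method that concentrates its budget is especially exposed when they do not. A source can imitate the target while relevance is being estimated, collect much of the budget, and then supply labels of its own choosing. The familiar defenses are expensive. Learning every source separately and validating the results on the target costs order $Md$ source labels. Auditing every source with fresh trusted labels costs order $M$ target labels. Reusing a few trusted ``gold'' questions is cheap, but colluding sources can recognize them.

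We ask whether active learning keeps its advantage when almost all sources are hostile. It does, provided that the learner can choose which comparisons to ask and can ask them again.
\begin{itemize}
\item With $\|\nu\|_1\le L$, we need $\tO(k/\eps^2)$ target labels and $\tO(L^2(d+kM)/\eps^2)$ source labels, whatever the dishonest sources do (Theorem~\ref{thm:policy}). There is no task diversity condition, and the reward class need not be linear.
\item The stronger access is necessary. If every label comes with a fresh random comparison, as in \citet{chenwang}, then a learner with $q/\eps^2$ target labels needs $\tilde\Omega(L^2Md/(q\eps^2))$ source labels (Theorem~\ref{thm:lower}).
\item For the underlying labeling problem, allowing each comparison to be sent out $h$ times reduces the cost per source from $d/q$ to $(d/q)^{1/h}$. We prove both the upper and the lower bound (Theorems~\ref{thm:label} and~\ref{thm:lower}).
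\end{itemize}

The main idea is to let the untrusted sources audit one another. Each comparison is first judged by a cheap committee. With some probability the verdict is appealed to a larger committee, then to a still larger one, and finally to the target. A source cannot tell whether its answer will be appealed. We prove that each committee learns to be almost as accurate as the next, although the coalition may control nearly all members of both. The loss per level is additive, so logarithmically many levels can be stacked.

\subsection{Related Works}

\paragraph{Active Multi-Task Learning.} Sampling sources by relevance was introduced for regression by \citet{chen22}. \citet{wang23} replaced their $\ell_2$ relevance by $\ell_1$ relevance, and \citet{chen23} treated continuous task spaces. \citet{chenwang} carried the $\ell_1$ approach to preference data. In all these works every source shares the representation and answers from a fixed distribution.

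\paragraph{Untrusted Annotators.} The closest work to ours is \citet{svc}, where a few trusted ratings protect against an adversarial majority. Related models are studied by \citet{csv} and \citet{awasthi}. These results rely on a fraction of reliable sources, and their costs grow polynomially in its inverse. Here the fraction can be $1/M$, and no single source has to agree with the target. In collaborative PAC learning, each adversary can force the cost of a full learning problem \citep{qiao}. For RLHF, \citet{mandal} study a corrupted offline data set, while \citet{shi} and \citet{hosseini} study several imperfect feedback sources. \citet{checco} observed that colluding workers can detect gold questions by their frequency, and our lower bound develops this attack. Hierarchies of reviewers \citep{dealfaro} and juries that grow on appeal \citep{kleros} have been proposed as incentive schemes. Our analysis assumes nothing about incentives.

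\paragraph{Learning with Limited Feedback.} Each committee runs the Prod update of \citet{prod}. A single committee combines label-efficient prediction \citep{labeleff} with regression from sampled attributes \citep{hazankoren}. Our contribution is the stacking of committees and the matching lower bound. \citet{hmq} prove a trade-off between samples and global rounds of adaptivity with honest sources. We allow unlimited global adaptivity and count only the rounds spent on one comparison.

\subsection{Notations}

We write $[M]=\{1,\dots,M\}$, and $\clip_R$ is the projection onto $[-R,R]$. The symbol $\lesssim$ hides absolute constants. The symbols $\tO$, $\tilde\Omega$ and $\tilde\Theta$ also hide logarithms of all parameters, including $1/\delta$, and factors that depend only on the bound $B$ below. For a real random variable, $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$.

\section{Preliminaries}

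Each task is a contextual dueling bandit. A \emph{comparison} $x=(s,a^1,a^2)$ consists of a prompt and two responses. For a reward function $f$, we write $f(x)=f(s,a^1)-f(s,a^2)$ for its gap. A task with reward $f$ follows the Bradley--Terry model if each request for $x$ returns an independent label $y\in\{\pm1\}$ with
\[
\PP(y=1)=1/(1+e^{-f(x)}).
\]
The target follows this model with reward $r^*$.

\begin{assumption}\label{asm:honest}
There is an unknown set $H\subseteq[M]$ of honest sources, which follow the Bradley--Terry model with rewards $r_m$. Their gap functions span a space of dimension at most $k$, and
\[
r^*(x)=\sum_{m\in H}\nu_mr_m(x),\qquad \|\nu\|_1\le L .
\]
The gaps of the target and of the honest sources lie in $[-B,B]$. The learner knows $k$, $L\ge1$ and $B\ge1$.
\end{assumption}

\paragraph{Interaction Protocol.} The learner queries the sources in \emph{waves}. In a wave it picks one comparison and asks each source for some number of labels of it, possibly zero. It may also ask the target for a label of any comparison at any time. All choices can be adaptive. We denote by $N$ and $n$ the total numbers of source and target labels.

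\paragraph{The Coalition.} The sources outside $H$ form one coalition, which chooses their labels arbitrarily. It knows $H$, all rewards and the learner's code. It sees the requests sent to its members. For every wave it also sees the comparison and the total number of requested labels, rounded up to a power of two. It may even see the complete record of what happened before the learner turned to the current comparison. It does not see the learner's future coin flips, or the requests to and answers of the honest sources on the current comparison.

\paragraph{Learning Objective.} For a prompt distribution $\rho$, let $\mathrm{Val}_f(\pi)=\E_{s\sim\rho}f(s,\pi(s))$, and let $\pi^*$ maximize $\mathrm{Val}_{r^*}$. A policy $\pi$ is $\eps$-optimal if $\mathrm{Val}_{r^*}(\pi^*)-\mathrm{Val}_{r^*}(\pi)\le\eps$. The learner knows $\rho$ and a distribution $\cD$ of unlabeled comparisons. We put $\|f\|_\cD^2=\E_{x\sim\cD}f(x)^2$ and assume that extrema over policies and rewards are attained.

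\begin{assumption}\label{asm:class}
The reward $r^*$ lies in a known class $\cF$ with gaps in $[-B,B]$. There are known $C^*>0$ and $D,\rho_x\ge1$ such that the following hold with $\eps_0=\eps/\sqrt{C^*}\le1/2$.
\begin{itemize}
\item \emph{Coverage.} For all $f\in\cF$, $\mathrm{Val}_{r^*}(\pi^*)-\mathrm{Val}_f(\pi^*)\le\sqrt{C^*}\|f-r^*\|_\cD$.
\item \emph{Size.} Some $\cF_0\subseteq\cF$ with $\log|\cF_0|\le D$ approximates every gap function of $\cF$ uniformly within $\eps_0/100$.
\item \emph{Tails.} For $f,f'\in\cF$ and $x\sim\cD$, $\|f(x)-f'(x)\|_{\psi_2}\le\rho_x\max\{\|f-f'\|_\cD,\eps_0\}$.
\end{itemize}
\end{assumption}

For bounded linear rewards $\phi(s,a)^\top\theta$ in $\mathbb R^d$, we have $D=\tO(d)$. We can take $C^*=\|\E_{s\sim\rho}\phi(s,\pi^*(s))\|_{\Sigma^{-1}}^2$, where $\Sigma$ is the second moment matrix of the feature differences. The constant $\rho_x$ is of order one if the whitened feature differences are sub-Gaussian. The rewards of the sources need not lie in $\cF$.

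\section{Algorithm and Theory}

We first solve a labeling problem that involves no reward class. We then use it to learn a policy, and finally give the lower bounds.

\subsection{Results for the Labeling Problem}

We are given comparisons $x_1,\dots,x_T$ and rough guesses $\hat r_t\in[-B,B]$ with $|r^*(x_t)-\hat r_t|\le W$, where $0<W\le2B$. For a given $\alpha\in(0,1)$, we want estimates $p_t$ such that
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\big(p_t-r^*(x_t)\big)^2\le\alpha W^2 .
\end{equation}

\paragraph{Probes.} Mixtures act on gaps, so we need an estimate of a gap with negligible bias. A \emph{probe} asks one task for $J$ labels $y_1,\dots,y_J$ of one comparison. Its value is $y_1(1+\frac12+\dots+\frac1j)$, where $j$ is the length of the initial run of equal labels. This is a truncated form of inverse binomial sampling \citep{degroot,ibs}. Put $A=1+\log J$, which bounds the absolute value of a probe, and $v=A^2/W^2$. Appendix~\ref{app:notation} specifies $J=\tO(1)$, an accuracy parameter $\beta$ and a complexity parameter $\Gamma$.

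\paragraph{Candidates.} We use a finite set $\cC$ of candidate weights $c\in\mathbb R^M$ with $\|c\|_1\le L$. There are two choices. The \emph{sparse set} consists of all such vectors that have at most $k$ nonzero entries, each a multiple of $\beta W/(2kA)$. The \emph{vertex set} consists of $0$ and the $2M$ vertices of the $\ell_1$-ball of radius $L$.

\paragraph{Courts.} There are $h$ committees, which we call courts. Court $i$ has a distribution $P_i$ on $\cC$, a variance parameter $V_i$, and a range $R_i=V_i/\beta$. To hear $x_t$, it chooses sampling rates
\begin{equation}\label{eq:rates}
a_m\ge\frac{L^2v}{V_i}+\frac{Lv}{\beta}\,w_m,\qquad\text{where } w_m=\sum_{c\in\cC}P_i(c)|c_m| .
\end{equation}
The first term explores all sources, and the second follows the estimated relevance. In one wave, the court takes $K_m$ probes from source $m$. Here $K_m\in\{\lfloor a_m\rfloor,\lceil a_m\rceil\}$ are independent with $\E K_m=a_m$. Let $Y_m$ be the sum of these probes divided by $a_m$. The court computes
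\begin{equation}\label{eq:verdict}
F_c=\frac{c^\top Y-\hat r_t}{W},\qquad G_c=\clip_{R_i}(F_c),\qquad \bar G=\sum_cP_i(c)G_c,\qquad u_i=\clip_1(\bar G).
\end{equation}
Its \emph{verdict} is $u_i$. The target acts as court $h+1$. Its verdict is $u_{h+1}=\clip_1((\bar Y-\hat r_t)/W)$, where $\bar Y$ is the mean of $\lceil v/\beta\rceil$ target probes. If the verdict of court $i$ is appealed, that court uses its own values $G_c$ to update
\begin{equation}\label{eq:update}
P_i(c)\leftarrow P_i(c)\Big(1+\frac{(u_{i+1}-u_i)(G_c-\bar G)}{8R_i}\Big).
\end{equation}
The factors lie in $[1/2,3/2]$ and have $P_i$-mean one, so $P_i$ remains a distribution.

\begin{algorithm}[h]
\caption{Labeling by Appeals.}\label{alg:label}
\begin{algorithmic}[1]
\REQUIRE Pairs $(x_t,\hat r_t)_{t\le T}$, width $W$, accuracy $\alpha$, depth $h$, expected number $Q\le T$ of target audits.
\STATE Set $b=(T/Q)^{1/h}$. For $i\in[h]$, set $V_i=\beta^2Tb^{-i}/\Gamma$ and let $P_i$ be uniform on $\cC$.
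\FOR{$t=1,\dots,T$}
\STATE Court $1$ hears $x_t$. Set $p_t=\hat r_t+Wu_1$.
\FOR{$i=1,\dots,h$}
\STATE With probability $1-1/b$, leave the inner loop.
\STATE Court $i+1$ hears $x_t$. Update $P_i$ by \eqref{eq:update}.
\ENDFOR
\ENDFOR
\RETURN $p_1,\dots,p_T$.
\end{algorithmic}
\end{algorithm}

The formal version of the next theorem and its proof are in Appendix~\ref{app:label}.

\begin{theorem}\label{thm:label}
Let Assumption~\ref{asm:honest} hold, $1\le h\le\log_2(2T)$ and $Q_{\min}\le Q\le T$. Algorithm~\ref{alg:label} uses at most $h$ waves for each $x_t$. Against every coalition, with probability at least $1-\delta$, it achieves \eqref{eq:goal} with
\[
n=\tO\Big(\frac{Q}{\alpha W^2}\Big),\qquad
N=\tO\bigg(\frac{L^2}{W^2}\Big(\frac T\alpha+\frac{k_\cC M}{\alpha^2}\Big(\frac TQ\Big)^{1/h}\Big)\bigg).
\]
For the sparse set, $k_\cC=k$ and $Q_{\min}=\tO(k/\alpha^2)$. For the vertex set, $k_\cC=1$ and $Q_{\min}=\tO(L^2/(\alpha W)^2)$.
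\end{theorem}

\begin{remark}
With $h\approx\log_2T$, the source cost is additive in $T$ and $M$, and the target cost depends on them only through logarithms. With the vertex set, the algorithm runs in polynomial time and does not use the bound on the dimension. With the sparse set, its running time is exponential in $k$.
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm:label}}]
Let $e=(r^*(x_t)-\hat r_t)/W$. The update rewards a candidate for pointing from $u_i$ toward $u_{i+1}$. Up to small errors, the honest mixture gains at least $(u_{i+1}-u_i)(e-u_i)$ in expectation. This is at least half of $(e-u_i)^2-(e-u_{i+1})^2$. Its weight cannot exceed one, so court $i$ cannot remain less accurate than court $i+1$.

The honest mixture is observed with variance as large as $V_i$, and the same noise enters the verdict. The second term of \eqref{eq:rates} keeps the resulting covariance below $\beta$, regardless of $V_i$ (Lemma~\ref{lem:court}). No property of the dishonest answers is needed, because the answers that form the verdict are the ones that are scored. Finally, each court explores $b$ times more than the one below it and is called $b$ times less often. All courts therefore have the same exploration cost.
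\end{proof}

\subsection{Results for Policy Learning}

Applying Theorem~\ref{thm:label} once, with $\alpha\approx\eps^2$, would give a poor dependence on $\eps$. We instead ask each call only to halve the current error. Fitting a reward to the output provides guesses with half the width for the next call. At the end we act pessimistically, as in \citet{zhu}. Below, $\ell=C\log(kMDL\rho_xB/(\eps_0\delta))$ and $T_0=\lceil C\rho_x^4(D+\ell)\rceil$ for a large absolute constant $C$.

\begin{algorithm}[h]
\caption{Active Multi-Task RLHF with Appeals.}\label{alg:policy}
\begin{algorithmic}[1]
\STATE Pick any $\hat f\in\cF_0$. Set $\gamma=2B$, $\alpha=1/(1600\rho_x^2\ell)$ and $h=\lceil\log_2T_0\rceil$.
\WHILE{$\gamma>\eps_0/2$}
\STATE Set $W=\min\{2B,2\rho_x\gamma\sqrt\ell\}$, $Q=\lceil Q_{\min}\rceil$ and $T=\max\{T_0,Q\}$.
\STATE Draw $x_1,\dots,x_T$ from $\cD$. Run Algorithm~\ref{alg:label} with $\hat r_t=\hat f(x_t)$.
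\STATE Replace $\hat f$ by a minimizer of $\sum_t(f(x_t)-p_t)^2$ over $\{f\in\cF_0:\|f-\hat f\|_\cD\le2\gamma\}$. Halve $\gamma$.
\ENDWHILE
\RETURN $\hat\pi\in\arg\max_\pi\min\{\mathrm{Val}_f(\pi):f\in\cF,\ \|f-\hat f\|_\cD\le\eps_0/2\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:policy}
Let Assumptions~\ref{asm:honest} and~\ref{asm:class} hold. Against every coalition, with probability at least $1-\delta$, Algorithm~\ref{alg:policy} with the sparse set returns an $\eps$-optimal policy and uses
\[
n=\tO\big(C^*k\eps^{-2}\big),\qquad N=\tO\big(C^*L^2(D+kM)\eps^{-2}\big).
\]
With the vertex set, the same holds with $n=\tO(L^2\eps_0^{-4})$ and $N=\tO\big(L^2(D+M+L^2\eps_0^{-2})\eps_0^{-2}\big)$. In this theorem $\tO$ also hides a polynomial in $\rho_x$.
\end{theorem}

The proof is in Appendix~\ref{app:policy}.

\begin{remark}
We note three consequences.
\begin{itemize}
\item For linear rewards, the target rate is that of \citet{chenwang}, and $d+kM$ replaces their $k(d+M)$. There is no burn-in that depends on the conditioning of the source tasks. As noted above, our access to the sources is stronger than theirs.
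\item The bounds do not depend on the number of dishonest sources. They also cover sources that are merely misspecified, drifting or strategic.
\item Every class with bounded gaps satisfies the tail condition with $\rho_x=3B/\eps_0$. The cost is then still additive in $D$ and $M$, with a worse power of $\eps$.
\end{itemize}
\end{remark}

\subsection{Lower Bounds}

Consider $d$ equally likely prompts with two responses each, and let $x_i$ be the comparison on prompt $i$. The target has gaps $r^*(x_i)=\gamma\omega_i$ for unknown signs $\omega\in\{\pm1\}^d$. There is one honest source, with gaps $\gamma\omega_i/L$. Thus $k=1$. We say that a learner \emph{succeeds} if, for every $\omega$, every position of the honest source and every coalition, it guesses more than $0.6d$ signs correctly with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ such that the following holds. Let $\gamma\in(0,1]$, $L\ge1$, $M\ge2$, $\ell=C\log(dML/\gamma)$ and $1\le q\le c_0d/\ell$. Put $N_0=c_0L^2/(\gamma^2\ell)$. Suppose that a learner succeeds with at most $q/\gamma^2$ target labels and at most $N$ source labels.
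\begin{enumerate}
\item[(a)] We always have $N\ge N_0(d+M)$.
\item[(b)] If at most $q$ comparisons receive more than $h$ waves, then $N\ge N_0M\big(d/(q\ell)\big)^{1/h}$.
\item[(c)] If each label is for a fresh uniformly random comparison, then $N\ge N_0Md/q$. This holds even if all dishonest sources follow fixed Bradley--Terry models.
\end{enumerate}
\end{theorem}

\begin{remark}
Solving the labeling problem with $T=d$, $\hat r_t=0$, $W=\gamma$ and $\alpha=1/4$ implies success. Hence, once $q$ exceeds a polylogarithmic threshold, Theorems~\ref{thm:label} and~\ref{thm:lower} show that the optimal source cost with $h$ waves is
\[
\tilde\Theta\Big(\frac{L^2}{\gamma^2}\big(d+M(d/q)^{1/h}\big)\Big).
\]
Part (b) with $h=1$ covers schemes that reuse $q$ gold questions freely and send out every other comparison once. If $M=d$, $q\le\sqrt d$ and $L/\gamma\le d$, then a cost within logarithmic factors of the optimum needs $h=\Omega(\log d/\log\log d)$.
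\end{remark}

\begin{remark}
The bounds apply to policy learning. Let $\gamma=3\eps$ and give the two responses rewards $\pm\gamma\omega_i/2$. These rewards are linear in dimension $d$ and satisfy Assumption~\ref{asm:class} with $C^*=1$, $D=d$ and $\rho_x=8$. An $\eps$-optimal policy has at least $2d/3$ correct signs. So for constant coverage, the first source bound of Theorem~\ref{thm:policy} is optimal up to logarithms and the factor $k$ in front of $M$.
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm:lower}}]
Each dishonest source follows its own random signs, so in isolation it looks like the honest one. The coalition starts telling the truth on a comparison when a wave is much larger than all earlier waves on it together. This exposes the earlier lies, but they are few compared with the cost of that wave. Without such a jump, $h$ waves reach too few sources for the target audits to locate the honest one. Appendix~\ref{app:lower} makes this accounting precise.
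\end{proof}

\section{Conclusion}

Active multi-task RLHF can tolerate a coalition that controls all but a few sources, at a cost that is additive in the size of the reward class and the number of sources. The mechanism is a hierarchy of random appeals, and for constant $k$ we determined the labeling cost at every depth up to logarithms.

Three questions remain open. The first is whether the factor $k$ in front of $M$ can be removed while keeping $\tO(k/\eps^2)$ target labels. The second is what can be achieved when repeated labels from one source are dependent. The third is whether the result survives a coalition that sees the honest answers on the current comparison.

\appendix

\section{Notations}\label{app:notation}

The parameters of Algorithm~\ref{alg:label} are
\[
\beta=\frac{\alpha}{60h},\qquad \delta'=\frac{\delta}{2h+2},\qquad \kappa=1+e^B,\qquad \Gamma=\log\frac{|\cC|}{\delta'},\qquad Q_{\min}=\frac{V_0\Gamma}{\beta^2}.
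\]
Here $V_0=4$ for the sparse set and $V_0=4L^2v$ for the vertex set. The probe length $J$ is the least power of two that is at least $\kappa\max\{1,\log(2\kappa L/(\beta W))\}$. Thus $A\ge B\ge W/2$, which gives $v\ge1/4$ and $V_0\ge1$. Since $Tb^{-i}\ge Q\ge Q_{\min}$, we have $R_i\ge V_i\ge V_0$ for all $i\in[h]$. Also $\Gamma=\tO(k_\cC)$.

To fix the rates, start from equality in \eqref{eq:rates}. Then increase the rates equally until $\sum_ma_m=\frac34\cdot2^j$, where $j$ is the least integer for which this is possible and $\frac34\cdot 2^j\ge27\log(2hT/\delta')$. We call $J2^j$ the \emph{nominal size} of the wave.

Finally, let $e_t=(r^*(x_t)-\hat r_t)/W\in[-1,1]$. For $m\in H$, let $\tilde r_m(x)$ be the mean of a probe of source $m$.

\section{Proof of Theorem~\ref{thm:label}}\label{app:label}

\begin{theorem}[Formal Version of Theorem~\ref{thm:label}]\label{thm:formal}
Let Assumption~\ref{asm:honest} hold and $Q_{\min}\le Q\le T$. Against every coalition, with probability at least $1-\delta$, Algorithm~\ref{alg:label} achieves \eqref{eq:goal} with
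\[
n\le2QJ\lceil v/\beta\rceil,\qquad
N\lesssim hJ\Big(L^2v\Big(\frac T\beta+\frac{Mb\Gamma}{\beta^2}\Big)+T\log\frac{2hT}{\delta'}\Big).
\]
\end{theorem}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Bias of a probe]\label{lem:probe}
For a Bradley--Terry task with gap $r\in[-B,B]$, the mean of a probe is within $\beta W/(2L)$ of $r$.
\end{lemma}

\begin{proof}
Let $p=1/(1+e^{-r})$. The probe contains the term $1/j$ if the first $j$ labels are all $+1$, and the term $-1/j$ if they are all $-1$. Its mean is therefore $\sum_{j\le J}(p^j-(1-p)^j)/j$. The infinite series equals $\log(p/(1-p))=r$. Both $p$ and $1-p$ are at most $1-1/\kappa$, so the remainder is at most $\kappa e^{-J/\kappa}\le\beta W/(2L)$ in absolute value.
\end{proof}

\begin{lemma}[The honest mixture]\label{lem:comparator}
There is a distribution $P^*$ on the members of $\cC$ supported on $H$ with the following property. For every $t$, the numbers $\varphi_c=(\sum_{m\in H}c_m\tilde r_m(x_t)-\hat r_t)/W$ satisfy
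\[
\Big|\sum_cP^*(c)\varphi_c-e_t\Big|\le\beta,\qquad \sum_cP^*(c)\varphi_c^2\le V_0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe}, $\sum_m\nu_m\tilde r_m(x_t)$ is within $\beta W/2$ of $r^*(x_t)$.

For the sparse set, we may assume that $\nu$ has at most $k$ nonzero entries. Otherwise the gap functions on its support are linearly dependent. We can then move $\nu$ along a dependence, in a direction that does not increase $\|\nu\|_1$, until an entry vanishes. Now round each entry toward zero to the grid, and let $P^*$ be the point mass at the resulting $c$. Rounding changes the sum by at most $\beta W/2$, because $|\tilde r_m|\le A$. Hence $|\varphi_c-e_t|\le\beta$ and $\varphi_c^2\le4$.

For the vertex set, give mass $|\nu_m|/L$ to the vertex with entry $L\operatorname{sign}(\nu_m)$ at $m$, and give the remaining mass to $0$. The mean of $P^*$ is $\nu$, and $|\varphi_c|\le(LA+B)/W\le2L\sqrt v$.
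\end{proof}

\subsection{Analysis of One Court}

We analyze an \emph{idealized run}, in which the coalition is told the nominal size of each wave in place of its rounded true size. Step~1 of the main proof removes this change.

Fix the coalition's random seed. For each $t$, generate the hearings of all $h+1$ courts as if every verdict were appealed. Then draw the appeal coins and keep only the hearings that take place. This reproduces the law of the run, because no hearing depends on a later appeal coin. So $u_1,\dots,u_{h+1}$ are defined for every $t$, and $P_i$ is updated with probability $b^{-i}$ independently of all the hearings. Let $\E_t$ denote expectation given everything that happened before $x_t$ is heard, and put
\[
\cE_{t,i}=\E_t(e_t-u_i)^2 .
\]

\begin{lemma}[Gain of the honest mixture]\label{lem:court}
Fix $t$ and $i\in[h]$. Let $\lambda_i=1/(8R_i)$ and $z_c=(u_{i+1}-u_i)(G_c-\bar G)$, where $G_c$ and $\bar G$ belong to court $i$. Then
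\[
\E_t\sum_cP^*(c)\big(z_c-2\lambda_iz_c^2\big)\ \ge\ \Delta_{t,i}:=\tfrac12(\cE_{t,i}-\cE_{t,i+1})-16\beta .
\]
\end{lemma}

\begin{proof}
Write $u=u_i$, $g=u_{i+1}-u_i$, $V=V_i$, $R=R_i$ and $\lambda=\lambda_i$. Note that $|g|\le2$.

\textbf{Step 1: Conditioning.} The rates of all courts are fixed before $x_t$ is heard, and the coalition does not see the honest requests or answers on $x_t$. Hence the honest values $(Y_m)_{m\in H}$ of court $i$ are independent of the pair formed by its dishonest values and $u_{i+1}$. We condition on this pair and on the past. In this proof, $\E$ denotes the remaining expectation together with an independent draw $c\sim P^*$.

The variables $\xi_m=(Y_m-\tilde r_m(x_t))/W$, $m\in H$, are independent and centered. The sum of the probes of source $m$ has variance at most $a_mA^2$, so $\E\xi_m^2\le v/a_m$. Since $F_c=\varphi_c+\sum_mc_m\xi_m$ and $\|c\|_2\le L$, the first term of \eqref{eq:rates} gives
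\begin{equation}\label{eq:second}
\E F_c^2\le V_0+V\le2V .
\end{equation}

\textbf{Step 2: Removing the clipping.} Split $z_c=g(G_c-u)+z'$, where $z'=g(u-\bar G)$. If $\bar G>1$, then $u=1$ and both factors of $z'$ are nonpositive. The case $\bar G<-1$ is symmetric, and otherwise $z'=0$. Thus $0\le z'\le2R$, so $4\lambda z'^2\le z'$. It follows that
\[
z_c-2\lambda z_c^2\ \ge\ g(G_c-u)-4\lambda g^2(G_c-u)^2 .
\]
We have $(G_c-u)^2\le2(F_c^2+1)$ and $|F_c-G_c|=(|F_c|-R)_+\le F_c^2/(4R)$. By \eqref{eq:second} and $V\ge1$,
\begin{equation}\label{eq:unclip}
\E\big[z_c-2\lambda z_c^2\big]\ge\E\big[g(F_c-u)\big]-\frac VR-\frac{4(2V+1)}R\ge\E\big[g(F_c-u)\big]-13\beta .
\end{equation}

\textbf{Step 3: Bounding the covariance.} By \eqref{eq:verdict}, $g$ is a $w_m$-Lipschitz function of $\xi_m$. Let $g^{(m)}$ be its value when $\xi_m$ is replaced by $0$. It is independent of $\xi_m$. The second term of \eqref{eq:rates} now gives
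\[
|\E[g\xi_m]|=|\E[(g-g^{(m)})\xi_m]|\le w_m\E\xi_m^2\le w_mv/a_m\le\beta/L .
\]
Since $\|c\|_1\le L$, we get $|\E[g\sum_mc_m\xi_m]|\le\beta$. Together with Lemma~\ref{lem:comparator}, this yields $\E[g(F_c-u)]\ge\E[g(e_t-u)]-3\beta$.

\textbf{Step 4: Finishing the proof.} We have $2g(e_t-u)=(e_t-u_i)^2-(e_t-u_{i+1})^2+g^2$. Insert this and Step~3 into \eqref{eq:unclip}, drop $g^2$, and apply $\E_t$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
\textbf{Step 1: Wave sizes.} In each wave, $\sum_mK_m$ is a sum of independent $[0,1]$-valued variables with total mean $\frac34\cdot2^j$. By Lemma~\ref{lem:standard}(i), it lies strictly between $2^{j-1}$ and $2^j$ except with probability $\delta'/(hT)$. Since $J$ is a power of two, the rounded size then equals the nominal size. There are at most $hT$ waves. So the true and idealized runs coincide, and no wave exceeds its nominal size, except with probability $\delta'$.

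\textbf{Step 2: Comparing consecutive courts.} Fix $i\in[h]$. With $P_i$ taken after $t$ comparisons, define
\[
\Pi_t=\exp\Big(-\sum_cP^*(c)\log\big(|\cC|P_i(c)\big)\Big).
\]
Then $\Pi_0=1$ and $\Pi_t\ge1/|\cC|$. By Jensen's inequality, an update multiplies $\Pi$ by at most $\sum_cP^*(c)(1+\lambda_iz_c)^{-1}$. We have $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. The update occurs with probability $b^{-i}$, so Lemma~\ref{lem:court} gives
\[
\E_t[\Pi_t/\Pi_{t-1}]\le1-\lambda_ib^{-i}\Delta_{t,i}\le\exp(-\lambda_ib^{-i}\Delta_{t,i}).
\]
Hence $\Pi_t\exp(\lambda_ib^{-i}\sum_{s\le t}\Delta_{s,i})$ is a nonnegative supermartingale. By Markov's inequality, $\lambda_ib^{-i}\sum_{t\le T}\Delta_{t,i}\le\Gamma$ except with probability $\delta'$. The choice of $V_i$ gives $\lambda_ib^{-i}T=\Gamma/(8\beta)$. Therefore
\begin{equation}\label{eq:level}
\frac1T\sum_t\cE_{t,i}\le\frac1T\sum_t\cE_{t,i+1}+48\beta .
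\end{equation}

\textbf{Step 3: Bounding the error.} Before clipping, the target's verdict has variance at most $\beta$ and bias at most $\beta/2$. Clipping does not increase its distance to $e_t$, so $\cE_{t,h+1}\le2\beta$. Summing \eqref{eq:level} over $i$ gives $\frac1T\sum_t\cE_{t,1}\le(48h+2)\beta$. The realized errors $(e_t-u_1)^2$ lie in $[0,4]$, and $T\ge\log(1/\delta')/\beta^2$. By Lemma~\ref{lem:standard}(ii), their mean is at most $(48h+5)\beta\le\alpha$ except with probability $\delta'$. This is \eqref{eq:goal}.

\textbf{Step 4: Counting labels.} The number of comparisons that reach court $i+1$ is binomial with mean $Tb^{-i}\ge3\log(1/\delta')$. It exceeds twice its mean with probability at most $\delta'$. For $i=h$ this gives the bound on $n$. Since $\sum_mw_m\le L$, the number of probes in a wave of court $i$ is at most a constant times
\[
ML^2v/V_i+L^2v/\beta+\log(2hT/\delta').
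\]
Court $i$ has at most $2Tb^{1-i}$ waves, and $Tb^{1-i}/V_i=b\Gamma/\beta^2$. Summing over $i$ gives the bound on $N$. In total we have excluded $2h+2$ events of probability at most $\delta'$ each.
\end{proof}

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

The loop has $E=\lceil\log_2(4B/\eps_0)\rceil$ iterations. We run each call to Algorithm~\ref{alg:label} with failure probability $\delta/(3E)$. We show that the bound $\|\hat f-r^*\|_\cD\le\gamma$, which holds at the start, is preserved by each iteration except with probability $\delta/E$. Inside the loop $\eps_0<2\gamma$. Write $\|\cdot\|_T$ for the root mean square over $x_1,\dots,x_T$.

\medskip\noindent\textbf{Step 1: The guesses are valid.} The tail condition gives $\|\hat f(x)-r^*(x)\|_{\psi_2}\le2\rho_x\gamma$. Hence $|\hat f(x_t)-r^*(x_t)|\le W$ for all $t$, except with probability $2Te^{-\ell}$. This is at most $\delta/(3E)$ for large $C$, since $T$ is polynomial in $\ell$ and in the parameters inside its logarithm. Theorem~\ref{thm:formal} then gives $\|p-r^*\|_T\le\sqrt\alpha W\le\gamma/20$.

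\medskip\noindent\textbf{Step 2: The error halves.} Some $f_0\in\cF_0$ is uniformly within $\gamma/50$ of $r^*$, and it is feasible in the least squares problem. The minimizer $f_1$ therefore satisfies
\[
\|f_1-r^*\|_T\le\|f_0-p\|_T+\|p-r^*\|_T\le\gamma/50+\gamma/10<\gamma/\sqrt8 .
\]
Consider any feasible $f$ with $\|f-r^*\|_\cD>\gamma/2$. Feasibility gives $\|f-r^*\|_\cD\le3\gamma$. So $Z=(f(x)-r^*(x))^2$ has $\E Z>\gamma^2/4$ and, by the tail condition, $\E Z^2\le2(3\rho_x\gamma)^4$. By Lemma~\ref{lem:standard}(iii), we have $\|f-r^*\|_T^2>\gamma^2/8$ except with probability $\exp(-T/(12\rho_x)^4)$. The union bound over $\cF_0$ is at most $\delta/(3E)$, because $T\ge T_0$. Outside this event, $\|f_1-r^*\|_\cD\le\gamma/2$.

\medskip\noindent\textbf{Step 3: Bounding the gap.} At the end, the set $\cF_1=\{f\in\cF:\|f-\hat f\|_\cD\le\eps_0/2\}$ contains $r^*$ and has diameter at most $\eps_0$. By the definition of $\hat\pi$ and by coverage,
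\[
\mathrm{Val}_{r^*}(\hat\pi)\ge\min_{f\in\cF_1}\mathrm{Val}_f(\hat\pi)\ge\min_{f\in\cF_1}\mathrm{Val}_f(\pi^*)\ge\mathrm{Val}_{r^*}(\pi^*)-\eps .
\]

\medskip\noindent\textbf{Step 4: Counting labels.} In every call, $W\ge\gamma>\eps_0/2$, $b\le T_0^{1/h}\le2$ and $T=\tO(D+Q)$. Moreover $Q=\tO(k)$ for the sparse set and $Q=\tO(L^2/\eps_0^2)$ for the vertex set. Insert these values into Theorem~\ref{thm:formal} and sum over the $E$ calls. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\eta=\gamma/L$. We may assume $N\le dM/\eta^2$, since otherwise all three bounds hold. We may also take $c_0$ so small that $d\ge1000$ and $(\ell+1)q\le d/800$.

\subsection{A Reduced Experiment}

Draw $\omega$ uniformly, and give every source $m$ a sign vector $\omega^{(m)}$. Under $\PP_0$, all these vectors are independent and uniform. Under $\PP_m$, we set $\omega^{(m)}=\omega$ and keep the other vectors independent and uniform.

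Every comparison starts \emph{sealed}. On a sealed comparison $x_i$, each source $m$ answers with gap $\eta\omega^{(m)}_i$. A rule that depends only on the comparisons and rounded sizes of the waves may \emph{open} $x_i$ just before a wave is answered. From then on all sources answer $x_i$ with gap $\eta\omega_i$. Under $\PP_m$, source $m$ is honest and the others follow a legal coalition strategy. In parts (a) and (c), no comparison is ever opened.

When $x_i$ is opened, we reveal $\omega_i$ to the learner. It can then simulate all later labels of $x_i$, so we omit them. A transcript thus consists of the learner's random choices, labels of sealed comparisons, and openings. At any time, let $n_i$ and $N_{m,i}$ count the labels of $x_i$ in the transcript from the target and from source $m$. Put $N_i=\sum_mN_{m,i}$.

The likelihood of a transcript factorizes over the signs, so the signs remain independent given the transcript. Under $\PP_0$, the posterior means of $\omega_i$ and $\omega_i^{(m)}$ are
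\[
X_i=\tanh\Big(\frac\gamma2\sum y\Big),\qquad Z_{m,i}=\tanh\Big(\frac\eta2\sum y\Big).
\]
The sums run over the labels of $x_i$ from the target and from source $m$, respectively. After an opening, $X_i=\omega_i$. Under $\PP_m$ the log-odds add, and the posterior mean of $\omega_i$ is $U_{m,i}=(X_i+Z_{m,i})/(1+X_iZ_{m,i})$. Dropping indices, we have
\begin{equation}\label{eq:post}
U-X=\frac{Z(1-X^2)}{1+XZ},\qquad |U-X|\le2|Z|,\qquad |U-Z|\le2|X|,\qquad |U|\le|X|+|Z| .
\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Growth of the posteriors]\label{lem:growth}
Under each of $\PP_0,\dots,\PP_M$, with probability at least $0.99$, the following hold at all times: $Z_{m,i}^2\le\ell\eta^2N_{m,i}$ for all $m,i$, and $X_i^2\le\ell\gamma^2n_i$ for all sealed $x_i$.
\end{lemma}

\begin{proof}
Generate each sequence of labels in advance. Given the signs, the labels of a source on a sealed comparison are independent, with mean at most $\eta/2$ in absolute value. By Hoeffding's inequality, the sum of the first $K$ is at most $\eta K/2+\sqrt{K\ell}$ in absolute value, except with probability $2e^{-\ell/2}$. If $\eta^2K\le1$, this gives $|Z|\le\eta^2K/4+\eta\sqrt{K\ell}/2\le\eta\sqrt{K\ell}$. If $\eta^2K>1$, the claim follows from $|Z|\le1$. The target is treated in the same way. For large $C$, a union bound over tasks, comparisons and $K$ completes the proof.
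\end{proof}

Let $\cG_m$ be the event that $\sum_i(X_i^2+Z_{m,i}^2)\le d/200$ at the end of the run.

\begin{lemma}[Failure]\label{lem:fail}
If $\frac1M\sum_m\PP_m(\cG_m)\ge0.7$, the learner does not succeed.
\end{lemma}

\begin{proof}
On $\cG_m$, \eqref{eq:post} and the Cauchy--Schwarz inequality give $\sum_i|U_{m,i}|\le d/10$. Under $\PP_m$ and given the transcript, the number of correct guesses is then a sum of independent indicators with mean at most $0.55d$. It exceeds $0.6d$ with probability at most $e^{-d/200}<0.01$. Averaged over $m$ and $\omega$, the probability of more than $0.6d$ correct guesses is thus below $1/2$.
\end{proof}

Next we measure how much a transcript says about the honesty of source $m$. Charge $m$ as follows, using the posteriors just before each step:
\begin{itemize}
\item $\eta^2X_i^2$ for a label of $x_i$ from source $m$;
\item $\gamma^2Z_{m,i}^2$ for a target label of $x_i$;
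\item $Z_{m,i}^2$ for the opening of $x_i$.
\end{itemize}
Let $I_m$ be the total charge. On the event of Lemma~\ref{lem:growth}, the final counts satisfy
\begin{equation}\label{eq:charge}
\sum_mI_m\le\ell\eta^2\Big(2\gamma^2\sum_in_iN_i+\sum_{i\text{ opened}}N_i\Big).
\end{equation}

\begin{lemma}[Change of measure]\label{lem:change}
For every $m$, we have $\PP_m(\cG_m)\ge\PP_0(\cG_m\cap\{I_m\le1/200\})-0.1$.
\end{lemma}

\begin{proof}
Stop the transcript just before any step that would raise the charge of $m$ above $1/200$. We bound the conditional divergence of each remaining step by Lemma~\ref{lem:standard}(iv) and \eqref{eq:post}.

A label from source $m$ has mean $U\tanh(\eta/2)$ under $\PP_m$ and mean $Z\tanh(\eta/2)$ under $\PP_0$. Its divergence is at most $2\eta^2X^2$. In the same way, a target label has divergence at most $2\gamma^2Z^2$. An opening has means $U$ and $X$. The stopping rule ensures $|Z|\le1/2$, so its divergence is at most $Z^2(1-X^2)/(1+XZ)^2\le4Z^2$. All other steps have the same conditional law under both measures.

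By the chain rule, the stopped transcripts satisfy $\mathrm{KL}(\PP_m\|\PP_0)\le4/200$. By Pinsker's inequality, their total variation distance is at most $0.1$. The event $\cG_m\cap\{I_m\le1/200\}$ is determined by the stopped transcript, and the claim follows.
\end{proof}

\subsection{Proof of Main Theorem}

Let $\tau=\ell\eta^2N/M$. In each part we assume that the claimed bound fails and verify the condition of Lemma~\ref{lem:fail}.

\medskip\noindent\textbf{Step 1: A common estimate.} Suppose that $\tau\le d/8000$ and that at most $d/800+q$ comparisons are opened. On the event of Lemma~\ref{lem:growth},
\[
\sum_iX_i^2\le\frac d{800}+q+\ell q\le\frac d{400},\qquad \frac1M\sum_m\sum_iZ_{m,i}^2\le\tau .
\]
By Markov's inequality, $\cG_m$ then holds for at least $95\%$ of the sources. Suppose in addition that
\begin{equation}\label{eq:small}
\sum_mI_m\le M/4000 .
\end{equation}
Then $I_m\le1/200$ for at least $95\%$ of the sources. So if \eqref{eq:small} and the event of Lemma~\ref{lem:growth} hold together with $\PP_0$-probability at least $0.98$, Lemma~\ref{lem:change} gives $\frac1M\sum_m\PP_m(\cG_m)\ge0.98\cdot0.9-0.1>0.7$.

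\medskip\noindent\textbf{Step 2: Part (a).} If the bound fails, then $\ell\eta^2N\le2c_0d$ or $\tau\le2c_0$. In the first case, Lemma~\ref{lem:growth} gives $\PP_m(\cG_m)\ge0.99$ directly. In the second case, Step~1 gives $\frac1M\sum_m\PP_0(\cG_m)\ge0.94$. To compare $\PP_0$ with $\PP_m$, use the same independent sign vectors in both, and let source $m$ follow $\omega$ under $\PP_m$. Given these vectors, only the labels of source $m$ differ in law, and each has divergence at most $\eta^2$. By the chain rule and convexity, $\frac1M\sum_m\mathrm{KL}(\PP_0\|\PP_m)\le\eta^2N/M\le2c_0$ on transcripts. Pinsker's inequality gives $\frac1M\sum_m\PP_m(\cG_m)\ge0.94-\sqrt{c_0}>0.7$.

\medskip\noindent\textbf{Step 3: Part (b).} Let $b=(d/(q\ell))^{1/h}$ and assume $\tau<c_0b$. If $b<2$, the second case of Step~2 applies, so let $b\ge2$. Put $S_0=1600N/d$. For a wave on a sealed comparison, let $S$ be the sum of the rounded sizes of the earlier waves on that comparison. The coalition opens the comparison if
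\begin{itemize}
\item[(i)] the rounded size of the wave exceeds $\max\{S_0,(b-1)S\}$, or
\item[(ii)] this is the $(h+1)$-th wave on it.
\end{itemize}
The first wave answered in sealed mode has rounded size at most $S_0$. Each later one multiplies $\max\{S_0,S\}$ by at most $b$. Therefore
\[
N_i\le S_0b^{h-1}=\frac{1600N}{q\ell b}\qquad\text{for every } i .
\]
The rounded sizes of all waves sum to at most $2N$. So rule (i) opens at most $2N/S_0=d/800$ comparisons, and their counts $N_i$ sum to at most $2N/(b-1)\le4N/b$. Rule (ii) opens at most $q$ comparisons. Since $\gamma^2\sum_in_i\le q$, inequality \eqref{eq:charge} gives
\[
\sum_mI_m\le\ell\eta^2\Big(3q\cdot\frac{1600N}{q\ell b}+\frac{4N}b\Big)\le4804\,\frac{\tau M}b\le4804\,c_0M .
\]
For small $c_0$, this implies \eqref{eq:small}, and also $\tau\le c_0d\le d/8000$. Step~1 applies.

\medskip\noindent\textbf{Step 4: Part (c).} Assume $\tau<c_0d/q$. A given target label and a given source label concern the same comparison with probability $1/d$. By Markov's inequality, $\gamma^2\sum_in_iN_i\le100qN/d$ with probability at least $0.99$. Then \eqref{eq:charge} gives $\sum_mI_m\le200\tau Mq/d\le200c_0M$, and Step~1 applies again. No comparison is opened, so every source follows a fixed Bradley--Terry model. \qed

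\section{Important Lemmas}

\begin{lemma}[Standard inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(i)] (Chernoff.) Let $S$ be a sum of independent $[0,1]$-valued variables and $0<s\le1$. Each of the events $S\ge(1+s)\E S$ and $S\le(1-s)\E S$ has probability at most $\exp(-s^2\E S/3)$.
\item[(ii)] (Azuma--Hoeffding.) Let $Z_1,\dots,Z_T\in[0,a]$ be adapted to a filtration. Their mean exceeds the mean of their conditional expectations by more than $a\sqrt{\log(1/\delta)/(2T)}$ with probability at most $\delta$.
\item[(iii)] \citep{maurer}. The mean of $T$ independent copies of $Z\ge0$ is at most $\E Z-s$ with probability at most $\exp(-Ts^2/(2\E Z^2))$, for every $s>0$.
\item[(iv)] If $P$ and $P'$ are laws on $\{\pm1\}$ with means $u$ and $u'$, then $\mathrm{KL}(P\|P')\le\chi^2(P\|P')=(u-u')^2/(1-u'^2)$.
\end{enumerate}
\end{lemma}

\end{document}
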